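\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,url}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\err}{\boldsymbol{\varepsilon}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{D_{KL}}
\newcommand{\Tm}{T_{\min}}

\title{Q-Learning Near Network Zero-Sum Games:\\ A Short Proof of Approximate Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth Q-Learning converges in network zero-sum games, but may fail to do so once the payoffs are perturbed. Hussain, Belardinelli and Piliouras showed that it still ends up near the equilibrium of the unperturbed game. With $N$ agents, a perturbation of size $\delta$ and exploration rates at least $\Tm$, the Kullback-Leibler divergence is asymptotically at most $N\delta/\Tm$. We give a short, self-contained proof of their theorem. It needs neither the reduction of network zero-sum games to pairwise constant-sum games nor a trapping region, and it gives a bound at every finite time. A separate refinement of one step yields the best possible radius, which is at most $N\delta^2/(8\Tm^2)$.
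\end{abstract}

\section{Introduction}

Network zero-sum games (NZSG) are among the few games with many agents in which the outcome of learning can be predicted. If every agent explores, smooth Q-Learning converges to a unique Quantal Response Equilibrium (QRE) \cite{lps}. Payoffs rarely sum to exactly zero, however, so one would like to know how much of this prediction survives a perturbation.

Hussain, Belardinelli and Piliouras \cite[Theorem 1]{hbp} answered this question. In any game close to an NZSG, Q-Learning approaches an explicit neighbourhood of the QRE of that NZSG, whether or not it comes to rest there. Their proof differentiates the Kullback-Leibler (KL) divergence along a trajectory and then relies on two further ingredients. The first is a cancellation between the agents' rewards. It is imported from \cite{lps} and rests on a structure theorem: every NZSG is payoff equivalent to a network game in which each edge is constant-sum \cite{cd,ccdp}. The second is a trapping argument, which shows that the trajectory reaches a certain set and then controls its later excursions.

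\paragraph{Summary of Main Contributions}
We prove the full theorem without the structure theorem and without the trapping argument. The total payoff of an NZSG along a line segment of strategies is a quadratic polynomial that vanishes identically, and the required cancellation just says that its leading coefficient is zero. The KL divergence then obeys a linear differential inequality, which we integrate. The whole proof is in Section~\ref{sec:conv}. Beyond elementary calculus, it uses only the non-negativity of the KL divergence.

As a by-product, we find the smallest radius that can be guaranteed in terms of $N$, $\delta$ and $\Tm$ (Sections~\ref{sec:sharp} and~\ref{sec:example}). The proof of the main theorem does not depend on this.

\subsection{Related Work}

The closest works are \cite{hbp} and the convergence theorem of Leonardos, Piliouras and Spendlove \cite{lps}. We keep their Lyapunov function. The formula for its derivative in an unperturbed game is \cite[Lemma 4.2]{lps}, where it is used to obtain exponential convergence. The bound of $\delta$ per agent on the perturbation term is from \cite{hbp}, and the distance between games is due to Candogan, Ozdaglar and Parrilo \cite{cop}.

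Our calculation subtracts the equilibrium condition from the dynamics in logarithmic coordinates. This follows the passivity analysis of Gao and Pavel \cite{gp}, who also use the block matrix form of the rewards for two-player games. Their work and \cite{hbp2} establish convergence in monotone games.

The cancellation itself (Lemma~\ref{lem:zero} below) is known; see \cite[Lemma 4.3]{lps} and \cite[Lemma 1]{acc}. Its derivation from the structure theorem is written out in \cite[Appendix C.1]{acc}. We obtain it by the standard device of polarising a quadratic form, and claim neither the identity nor the device as new. The refinement in Section~\ref{sec:sharp} uses the Gibbs variational inequality and the proof of Hoeffding's lemma \cite{hoeffding,koolen}, both of which we reproduce.

\section{Preliminaries}

We use the setting of \cite{hbp}. A game has agents $k=1,\dots,N$, each with a finite action set $S_k$ and a simplex $\Delta_k$ of mixed strategies. Joint strategies are written $\x=(\x_k,\x_{-k})\in\Delta=\prod_k\Delta_k$. The payoff of agent $k$ is $u_k(\x)=\langle\x_k,r_k(\x_{-k})\rangle$, where the reward $r_{ki}(\x_{-k})$ is the expected payoff of action $i\in S_k$. Logarithms of vectors are taken coordinatewise, $\one$ is the all-ones vector, and $\langle\x,\y\rangle=\sum_k\langle\x_k,\y_k\rangle$.

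\paragraph{Network Zero-Sum Games}
In a \emph{network game} the agents are the vertices of a graph, each edge $\{k,l\}$ carries matrices $A^{kl}$ and $A^{lk}$, and the reward vector of $k$ is the sum of $A^{kl}\x_l$ over its neighbours $l$. Let $A$ be the block matrix with these blocks and zeros elsewhere, so that the reward vector of $k$ is $(A\x)_k$. The game is an NZSG if its payoffs sum to zero, that is,
\begin{equation}\tag{ZS}\label{eq:ZS}
\langle\x,A\x\rangle=0\qquad\text{for all }\x\in\Delta.
\end{equation}
Individual edges need not be zero-sum or constant-sum, and $A$ need not be skew-symmetric.

\paragraph{Maximum Pairwise Difference}
Let $\Gamma$ and $\Gamma'$ be games with the same agents and actions, and with rewards $r$ and $r'$. Their distance is the largest amount by which they disagree on the value $u_k(\x_k,\x_{-k})-u_k(\y_k,\x_{-k})$ of a unilateral change of strategy \cite{cop}. In terms of rewards,
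\begin{equation}\tag{MPD}\label{eq:MPD}
d(\Gamma,\Gamma')=\max_{k,\ \x\in\Delta,\ \y_k\in\Delta_k}\bigl|\langle\x_k-\y_k,\ r_k(\x_{-k})-r'_k(\x_{-k})\rangle\bigr|.
\end{equation}

\paragraph{Q-Learning Dynamics}
Fix exploration rates $T_1,\dots,T_N>0$ and let $\Tm=\min_kT_k$. The Q-Learning dynamics are
\begin{equation}\tag{QLD}\label{eq:QLD}
\frac{\dot x_{ki}}{x_{ki}}=r_{ki}(\x_{-k})-\langle\x_k,r_k(\x_{-k})\rangle+T_k\sum_{j\in S_k}x_{kj}\ln\frac{x_{kj}}{x_{ki}}.
\end{equation}
They are defined on the interior of $\Delta$, where all $x_{ki}>0$. Trajectories remain there for all $t\ge0$, since $\ell=\ln(x_{ki}/x_{kj})$ satisfies $\dot\ell=r_{ki}-r_{kj}-T_k\ell$ and is therefore bounded. The rest points are the following equilibria.

\begin{definition}[Quantal Response Equilibrium \cite{mp}]
A QRE is a point $\p\in\Delta$ such that, for every $k$ and every $i\in S_k$,
\begin{equation}\tag{QRE}\label{eq:QRE}
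p_{ki}=\frac{\exp(r_{ki}(\p_{-k})/T_k)}{\sum_{j\in S_k}\exp(r_{kj}(\p_{-k})/T_k)}.
\end{equation}
\end{definition}

\section{Near Network Zero-Sum Games}

We first prove the theorem of \cite{hbp}, and then ask how far its radius can be reduced.

\subsection{Approximate Convergence}\label{sec:conv}

\begin{definition}
For interior points $\x,\y\in\Delta$, the KL divergence is
\[
\KL(\y\|\x)=\sum_k\KL(\y_k\|\x_k),\qquad \KL(\y_k\|\x_k)=\langle\y_k,\ln\y_k-\ln\x_k\rangle.
\]
\end{definition}

Each $\KL(\y_k\|\x_k)$ is non-negative, as one sees by summing $y_{ki}\ln(y_{ki}/x_{ki})\ge y_{ki}-x_{ki}$ over $i$.

\begin{theorem}\label{thm:main}
Let $Z$ be an NZSG, and let $\p$ be a QRE of $Z$ for the rates $T_1,\dots,T_N>0$. Let $G$ be any game with the same agents and actions such that $d(Z,G)\le\delta$. Then every trajectory $\x(t)$ of \eqref{eq:QLD} in $G$ satisfies
\begin{equation}\label{eq:main}
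\KL(\p\|\x(t))\le e^{-\Tm t}\,\KL(\p\|\x(0))+\bigl(1-e^{-\Tm t}\bigr)\frac{N\delta}{\Tm}
\end{equation}
for all $t\ge0$. In particular,
\[
\limsup_{t\to\infty}\KL(\p\|\x(t))\le\frac{N\delta}{\Tm}.
\]
\end{theorem}

The last inequality is \cite[Theorem 1]{hbp}. It is written there with $\lim$, but the accompanying proof makes clear that $\limsup$ is meant. As in that paper, $G$ need not be a network game and the exploration rates may differ between agents.

The zero-sum assumption enters only through the following lemma. From now on, $A$ is the block matrix of $Z$ and $r$ denotes the rewards of $G$.

\begin{lemma}\label{lem:zero}
If $\x,\p\in\Delta$ and $\h=\x-\p$, then $\langle\h,A\h\rangle=0$.
\end{lemma}

\begin{proof}
Since $\Delta$ is convex, \eqref{eq:ZS} shows that the polynomial $s\mapsto\langle\p+s\h,A(\p+s\h)\rangle$ vanishes on $[0,1]$. Hence its coefficient of $s^2$, which is $\langle\h,A\h\rangle$, is zero.
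\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Along the trajectory, put
\[
\h=\x-\p,\qquad \w=\ln\x-\ln\p,\qquad \err_k=r_k(\x_{-k})-(A\x)_k,\qquad V=\KL(\p\|\x)=-\langle\p,\w\rangle.
\]
Up to multiples of $\one$, \eqref{eq:QLD} says that $\dot\w_k=r_k(\x_{-k})-T_k\ln\x_k$, and \eqref{eq:QRE} for $Z$ says that $0=(A\p)_k-T_k\ln\p_k$. Subtracting gives, for some scalars $c_k(t)$,
\[
\dot\w_k=(A\h)_k+\err_k-T_k\w_k+c_k\one.
\]
We have $\dot V=\langle\h,\dot\w\rangle$, because $\langle\x,\dot\w\rangle=\sum_{k,i}\dot x_{ki}=0$. As $\langle\h_k,\one\rangle=0$, it follows that
\begin{equation}\label{eq:energy}
\dot V=\langle\h,A\h\rangle+\sum_k\langle\h_k,\err_k\rangle-\sum_kT_k\langle\h_k,\w_k\rangle.
\end{equation}
The first term is zero by Lemma~\ref{lem:zero}. The first sum is at most $N\delta$ by \eqref{eq:MPD}. The second sum is at least $\Tm V$, since by definition
\begin{equation}\label{eq:sym}
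\langle\h_k,\w_k\rangle=\KL(\x_k\|\p_k)+\KL(\p_k\|\x_k).
\end{equation}
Thus $\dot V\le N\delta-\Tm V$. So $e^{\Tm t}(V-N\delta/\Tm)$ is non-increasing, which gives \eqref{eq:main}.
\end{proof}

\begin{remark}[Comparison with the original proof]
Two steps have been removed. First, the cancellation was previously obtained edge by edge, which requires constructing new payoff matrices that make every edge constant-sum. Lemma~\ref{lem:zero} applies \eqref{eq:ZS} to the strategies between $\p$ and $\x$, and never looks at the graph. Second, \cite[Lemma 2]{hbp} records only the sign of $\dot V$ outside a sublevel set of the symmetrised divergence. One must then show that this set is reached in finite time, bound $V$ on it, and handle later exits. Keeping the term $-\Tm V$ makes all three tasks unnecessary and supplies the rate.
\end{remark}

\begin{remark}[The unperturbed case]
The proof assumes neither that the QRE of $Z$ is unique nor that Q-Learning converges in $Z$. Both facts, which are proved in \cite{lps}, follow from \eqref{eq:main} with $G=Z$ and $\delta=0$, since every QRE is a constant trajectory.
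\end{remark}

\subsection{Finding the Smallest Neighbourhood}\label{sec:sharp}

The proof above discards the term $\KL(\x_k\|\p_k)$ in \eqref{eq:sym}. We can instead use it to absorb part of the perturbation. For $a\ge0$ and $q\in[0,1]$, let
\[
g_q(a)=\ln(1-q+qe^a)-qa,\qquad \psi(a)=\max_{q\in[0,1]}g_q(a).
\]
These are the functions that appear in the proof of Hoeffding's lemma \cite{hoeffding,koolen}.

\begin{theorem}\label{thm:sharp}
In the setting of Theorem~\ref{thm:main}, with $\delta>0$,
\[
\limsup_{t\to\infty}\KL(\p\|\x(t))\le N\psi\!\left(\frac{\delta}{\Tm}\right)\le\min\left\{\frac{N\delta}{\Tm},\ \frac{N\delta^2}{8\Tm^2}\right\}.
\]
\end{theorem}

\begin{proof}
Write $T=\Tm$ and $a=\delta/T$. By \eqref{eq:energy}, \eqref{eq:sym} and Lemma~\ref{lem:zero},
\begin{equation}\label{eq:refined}
\dot V\le-TV+T\sum_k\Bigl[\tfrac1T\langle\h_k,\err_k\rangle-\KL(\x_k\|\p_k)\Bigr].
\end{equation}
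Fix $k$. The vector $\err_k$ depends only on $\x_{-k}$, so choosing two pure strategies for $k$ in \eqref{eq:MPD} shows that its entries differ by at most $\delta$. Hence $\f=(\err_k-(\min_i\varepsilon_{ki})\one)/T$ has entries in $[0,a]$, and $\langle\h_k,\f\rangle=\langle\h_k,\err_k\rangle/T$. Put $q=\langle\p_k,\f\rangle/a\in[0,1]$. Concavity of the logarithm, followed by the convexity bound $e^{f_i}\le1+(e^a-1)f_i/a$, gives
\[
\langle\x_k,\f\rangle-\KL(\x_k\|\p_k)=\sum_ix_{ki}\ln\frac{p_{ki}e^{f_i}}{x_{ki}}\le\ln\sum_ip_{ki}e^{f_i}\le\ln(1-q+qe^a).
\]
Subtracting $\langle\p_k,\f\rangle=qa$ shows that the bracket in \eqref{eq:refined} is at most $g_q(a)\le\psi(a)$. So $e^{Tt}(V-N\psi(a))$ is non-increasing, and the first inequality follows.

For the second, fix any $q\in[0,1]$. Clearly $g_q(a)\le a$. Also $g_q(0)=g_q'(0)=0$ and $g_q''(s)=\theta(1-\theta)\le1/4$, where $\theta=qe^s/(1-q+qe^s)$. Therefore $g_q(a)\le a^2/8$.
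\end{proof}

\section{An Extremal Near NZSG}\label{sec:example}

We now show that the radius $N\psi(\delta/\Tm)$ is attained. Fix $N\ge2$ and $\delta,T>0$, give every agent two actions and exploration rate $T$, and let $a=\delta/T$. Choose $q$ with $g_q(a)=\psi(a)$. Then $0<q<1$, because $g_q(a)$ is strictly concave in $q$ and vanishes at both endpoints.

\paragraph{The Zero-Sum Game}
Let $\bb=T(\ln q,\ \ln(1-q))^\top$, and let $Z$ be the game on the complete graph with
\[
A^{kl}=\frac{\bb\one^\top-\one\bb^\top}{N-1}\qquad(k\ne l).
\]
Here $A$ is skew-symmetric, so $Z$ is an NZSG. Each reward vector $(A\x)_k$ equals $\bb$ plus a multiple of $\one$, so the QRE is $\p_k=(q,1-q)$.

\paragraph{The Perturbed Game}
Obtain $G$ by adding $\delta$ to the reward of every agent's first action. Then $d(Z,G)=\delta$, and $G$ has the QRE
\[
\bar\x_k=\frac{(qe^a,\ 1-q)}{1-q+qe^a}.
\]
This is a constant trajectory of \eqref{eq:QLD} in $G$, and
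\[
\KL(\p\|\bar\x)=N\bigl[\ln(1-q+qe^a)-qa\bigr]=N\psi(\delta/T).
\]
Hence no smaller function of $N$, $\delta$ and $\Tm$ can replace $N\psi(\delta/\Tm)$ in Theorem~\ref{thm:sharp}.

\section{Conclusion}

The approximate convergence theorem of Hussain, Belardinelli and Piliouras follows from the three terms of \eqref{eq:energy}. The zero-sum interaction contributes nothing, the perturbation contributes at most $N\delta$, and exploration removes at least $\Tm V$. No structure theory for network games is needed, and the same identity leads to the optimal radius.

The extremal game of Section~\ref{sec:example} has no real strategic interaction, since no agent's preferences depend on what the others play. It would be interesting to find sharper bounds that depend on the matrix $A$, and to learn when strong competition keeps the dynamics closer to equilibrium.

\begin{thebibliography}{99}

\bibitem{lps} S.~Leonardos, G.~Piliouras and K.~Spendlove, ``Exploration-exploitation in multi-agent competition: Convergence with bounded rationality,'' in \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2106.12928.

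\bibitem{hbp} A.~Hussain, F.~Belardinelli and G.~Piliouras, ``Beyond strict competition: Approximate convergence of multi-agent Q-learning dynamics,'' in \emph{Proc.\ IJCAI}, pp.~135--143, 2023. Numbering follows arXiv:2307.13928.

\bibitem{cd} Y.~Cai and C.~Daskalakis, ``On minmax theorems for multiplayer games,'' in \emph{Proc.\ SODA}, pp.~217--234, 2011.

\bibitem{ccdp} Y.~Cai, O.~Candogan, C.~Daskalakis and C.~Papadimitriou, ``Zero-sum polymatrix games: A generalization of minmax,'' \emph{Mathematics of Operations Research}, vol.~41, no.~2, pp.~648--655, 2016.

\bibitem{cop} O.~Candogan, A.~Ozdaglar and P.~A.~Parrilo, ``Dynamics in near-potential games,'' \emph{Games and Economic Behavior}, vol.~82, pp.~66--90, 2013.

\bibitem{gp} B.~Gao and L.~Pavel, ``On passivity, reinforcement learning and higher-order learning in multi-agent finite games,'' arXiv:1808.04464, 2018.

\bibitem{hbp2} A.~Hussain, F.~Belardinelli and G.~Piliouras, ``Asymptotic convergence and performance of multi-agent Q-learning dynamics,'' in \emph{Proc.\ AAMAS}, 2023. arXiv:2301.09619.

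\bibitem{acc} R.~Ao, S.~Cen and Y.~Chi, ``Asynchronous gradient play in zero-sum multi-agent games,'' arXiv:2211.08980, 2022.

\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, pp.~13--30, 1963.

\bibitem{koolen} W.~M.~Koolen, ``Bernoulli is sub-Gaussian,'' \url{https://blog.wouterkoolen.info/BernoulliSubGaussian/post.html}.

\bibitem{mp} R.~D.~McKelvey and T.~R.~Palfrey, ``Quantal response equilibria for normal form games,'' \emph{Games and Economic Behavior}, vol.~10, pp.~6--38, 1995.

\end{thebibliography}

\end{document}
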